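# Exact Feature Grouping Faster Than Comparison Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gradient solvers for the OSCAR feature-grouping model perform one proximal step per iteration. Zhong and Kwok solved this step exactly in $O(d\log d)$ time for $d$ features. For general ordered weighted $\ell_1$ norms with $q$ distinct weights, Lim and Wright obtained $O(d\log q)$. We improve both bounds for arbitrary real inputs, using one additional operation: rounding to an integer of $O(\log d)$ bits, as in bucket sort. For every such norm, the step takes $O(d+d\log q/\log\log d)$ expected time, which is always $o(d\log d)$. For OSCAR, $q$ can be replaced by the number of groups in the solution. Moreover, the time is deterministically $O(d)$ when the input is at most polynomially larger than the grouping parameter. The main tool is a procedure that sorts a short list of real numbers in linear time by examining two random sums. We also show that rounding is necessary: without it, $\Omega(d\log d)$ operations are required even when there is a single group.**

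***Index Terms*— Feature grouping, ordered weighted $\ell_1$ norm, output-sensitive algorithm, proximal step, real sorting.**

## I. Introduction

HIGH-DIMENSIONAL regression problems often contain many features that carry nearly the same information. A model that gives these features a common coefficient has fewer parameters and is easier to interpret. The octagonal shrinkage and clustering algorithm for regression (OSCAR) [1] finds such groups through a convex regularizer.

Zhong and Kwok [2] made OSCAR scalable. Their main theorem characterizes the solution of its proximal step in terms of the sorted input. It leads to an algorithm that sorts the $d$ entries and then merges adjacent groups. Merging takes $O(d)$ time, so the $O(d\log d)$ total is due to sorting. The same scheme was later used for ordered weighted $\ell_1$ (OWL) norms, also called SLOPE [3], [4], and for differentiable ranking [5]. Lim and Wright [6] reduced the time to $O(d\log q)$ when there are $q\ge2$ distinct weights. However, OSCAR has $q=d$.

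In this paper, we show that much of the sorted order is not needed, and that the remainder can be found faster than by comparisons. Let $k$ be the number of distinct magnitudes in the solution, and let $\lambda_2$ be the grouping parameter of OSCAR. Table I summarizes the results. All the algorithms return the exact solution. Expectations refer to their internal randomness, and no distribution is assumed on the input.

TABLE I
TIME FOR ONE PROXIMAL STEP WITH REAL INPUT $\mathbf u$ AND STEP SIZE $1/L$. THE NEW BOUNDS USE ROUNDING TO $O(\log d)$ BITS

| Setting | Previous | This paper |
|---|---|---|
| Any OWL norm | $O(d\log d)$ [2]–[4] | $O(d\log d/\log\log d)$, expected |
| $q$ distinct weights | $O(d\log q)$ [6] | $O(d+d\log q/\log\log d)$, expected |
| OSCAR, $k$ groups | $O(d\log d)$ [2] | $O(d+d\log k/\log\log d)$, expected |
| OSCAR, $L\Vert\mathbf u\Vert_\infty\le d^{O(1)}\lambda_2$ | $O(d\log d)$ [2] | $O(d)$, deterministic |

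Section II reviews the proximal step and specifies the model of computation. Section III develops the solver, Section IV gives the lower bound, and Section V concludes. The proofs are collected in the Appendix.

## II. Related Work

### A. OSCAR and OWL Norms

Given data $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$, with $d\ge 2$, OSCAR minimizes $f+r$, where

$$f(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|^2,\qquad r(\boldsymbol\beta)=\lambda_1\|\boldsymbol\beta\|_1+\lambda_2\sum_{i<j}\max\{|\beta_i|,|\beta_j|\}.$$

Let $L$ be a Lipschitz constant of $\nabla f$. At a point $\hat{\boldsymbol\beta}$, the accelerated gradient method FISTA [7] forms $\mathbf u=\hat{\boldsymbol\beta}-\nabla f(\hat{\boldsymbol\beta})/L$ and computes the *proximal step*

$$\boldsymbol\beta^*=\arg\min_{\boldsymbol\beta}\ \tfrac12\|\boldsymbol\beta-\mathbf u\|^2+J(\boldsymbol\beta),\qquad J(\boldsymbol\beta)=\sum_{i=1}^dw_i|\beta|_{(i)}.\tag{1}$$

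Here, the subscript $(i)$ denotes the $i$th largest entry, and $w_i=(\lambda_1+\lambda_2(d-i))/L$, so that $J=r/L$. An OWL norm allows any weights $w_1\ge\cdots\ge w_d\ge0$ with $w_1>0$. We study (1) in this generality, with the weights given in order.

### B. Existing Solution of the Proximal Step

For $\mathbf v\ge\mathbf 0$, define

$$\mathbf z(\mathbf v)=\arg\min_{\mathbf z\ge\mathbf 0}\ \tfrac12\|\mathbf z-\mathbf v\|^2+J(\mathbf z).$$

Put $\mathbf z^*=\mathbf z(|\mathbf u|)$, and let $\Pi$ be the Euclidean projection onto $\{\mathbf z:z_1\ge\cdots\ge z_d\ge0\}$. We use two known results.

*Fact 1 ([2]–[4]):* We have $\beta_i^*=\operatorname{sign}(u_i)z_i^*$. If $v_1\ge\cdots\ge v_d\ge0$, then $\mathbf z(\mathbf v)=\Pi(\mathbf v-\mathbf w)$.

*Fact 2 ([8]; see also [2], [3]):* For any $\mathbf b\in\mathbb R^d$, let $\operatorname{iso}(\mathbf b)_i$ be the slope on $[i-1,i]$ of the least concave majorant of the points $(j,b_1+\cdots+b_j)$, $0\le j\le d$. Then $\Pi(\mathbf b)$ is the positive part of $\operatorname{iso}(\mathbf b)$. Group merging, or pooling of adjacent violators, computes it in $O(d)$ time.

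### C. Sorting and Rounding

We work on the real random-access machine [9]. Real registers support $+,-,\times,/$ and comparisons at unit cost. Integer words have $O(\log d)$ bits, support the usual instructions, serve as addresses, and can be drawn at random. We add *bounded rounding*, which returns $\lfloor x\rfloor$ in a word when $|x|\le d^{O(1)}$. This operation is used in bucket sort and in Gonzalez's maximum-gap algorithm [10]. It can be simulated with $O(\log d)$ comparisons.

Faster sorting is known under stronger assumptions. Fredman and Willard [11] passed the comparison bound for keys that fit in a word. Han and Thorup [12] sort $d$ such keys in $O(d\sqrt{\log\log d})$ expected time, for every word length.

For real keys, the closest work is that of Han [13], who obtains $O(d\sqrt{\log d})$ time. That bound is smaller than our worst-case bound, but it requires unit-cost rounding to integers of unbounded length. Such a machine solves every PSPACE problem in polynomial time [9]. We know of no earlier $o(d\log d)$ bound for arbitrary real inputs with bounded rounding, either for sorting or for (1). Corollary 2 treats machines with long words as well.

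## III. Faster Proximal Step

Define

$$a_i=\max\{|u_i|,w_d\},\qquad \delta=\min_{i<d}(w_i-w_{i+1}).$$

For OSCAR, $\delta=\lambda_2/L$ and $w_1-w_d=(d-1)\delta$.

*Definition 1:* An *ordered partition* is a sequence of nonempty sets, called *buckets*, that partition $\{1,\ldots,d\}$, with $a_i\ge a_j$ whenever the bucket of $i$ precedes that of $j$. The *width* of an index set is the difference between its largest and smallest $a_i$.

### A. Properties of the Optimal Solution

Three properties allow an ordered partition to replace the sorted order:

1) the inputs in one group lie in a short interval (Proposition 1);
2) the order inside a narrow bucket is irrelevant (Proposition 2);
3) with few distinct weights, few buckets have to be opened (Proposition 3).

*1) Groups Are Narrow:* The first property also justifies working with $\mathbf a$.

*Proposition 1:* We have $\mathbf z^*=\mathbf z(\mathbf a)$, and $z_i^*+w_d\le a_i\le z_i^*+w_1$ for every $i$.

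*2) Nearby Entries Need Not Be Ordered:* The role of $\delta$ in forcing ties is known from [1] and [14]. We use it to weaken the sorting hypothesis of [2].

*Proposition 2:* Suppose that every bucket of an ordered partition has width at most $\delta$. List the indices as $\pi(1),\ldots,\pi(d)$, bucket by bucket, in any order within each bucket. Then

$$(z^*_{\pi(i)})_{i=1}^d=\Pi\big((a_{\pi(i)}-w_i)_{i=1}^d\big).$$

*3) Few Buckets Have to Be Opened:* As in [6], equal weights can be handled together. We combine this with sorting on demand, in the spirit of [15]. Let $\ell=\lceil\log_2d\rceil$.

*Proposition 3:* Suppose that $q\ell^3\le d$. Given an ordered partition in which each bucket has width zero or size at most $d/(q\ell^3)$, one can compute $\mathbf z^*$ deterministically in $O(d)$ time.

### B. Partitioning Real Numbers

Let $m$ be the largest power of two not exceeding $(\log_2d)^{1/10}$. In this subsection, $d$ is larger than a suitable absolute constant, and in particular $m\ge4$. Smaller instances can be sorted directly. The following is our main technical result.

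*Proposition 4:* After $d^{o(1)}$ preprocessing time, independent of the data, any $s\le m$ real numbers can be sorted in $O(s)$ expected time.

The difficulty is that the numbers $x_1,\ldots,x_s$ may form nested clusters at unrelated scales. Rounding all of them at every scale would be too slow. Instead, we assign each index $j$ to a *center* $\psi(j)$ and keep two sums of the residuals. For a map $\phi$ from $\{1,\ldots,s\}$ to itself, these sums are

$$S(\phi)=\sum_j\rho_j(x_j-x_{\phi(j)}),\qquad T(\phi)=\sum_jj\rho_j(x_j-x_{\phi(j)}).\tag{2}$$

Random multipliers $\rho_j$ make one term dominate, simultaneously for all maps $\phi$. The ratio $T(\phi)/S(\phi)$ then identifies its index. If $\phi$ nearly minimizes $|S(\phi)|$, this index cannot be close to any center available to it. Thus, one operation on an individual input discovers a new cluster. The other members of that cluster are reassigned without being read.

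Recovering an index from a ratio of sums, and rescaling at random to expose one coordinate, are standard devices in streaming algorithms [16], [17]. Passing from reals to integers one scale at a time appears in [18] and recently in [19]. The new step is to combine these ideas with minimization over assignments, so that each center is paid for only once.

The parameters are

$$U=8m^4,\quad R=16m^2,\quad H=R^U,\quad E=2m^2H,\quad Q=16mE.$$

Algorithm 1 proceeds in *phases*. Its set of centers is $P$, and its *clusters* are the fibers of $\psi$. During a phase, $\psi$ is fixed and $P$ grows. Write $e_j=x_j-x_{\psi(j)}$. A map $\phi$ into $P$ is *admissible* if it fixes each element of $P$ and satisfies $\psi(\phi(j))=\psi(j)$ for all $j$. For such a map,

$$S(\phi)=S(\psi)-\sum_j\rho_je_{\phi(j)},\qquad T(\phi)=T(\psi)-\sum_jj\rho_je_{\phi(j)}.\tag{3}$$

At a scale $\eta>0$, put $\hat e_p=\lfloor e_p/\eta\rfloor$ for $p\in P$. The corresponding integer estimates are

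$$\hat S(\phi)=\Big\lfloor\frac{S(\psi)}\eta\Big\rfloor-\sum_j\rho_j\hat e_{\phi(j)},\qquad \hat T(\phi)=\Big\lfloor\frac{T(\psi)}\eta\Big\rfloor-\sum_jj\rho_j\hat e_{\phi(j)}.\tag{4}$$

All the discrete data occupy $o(\log d)$ bits. Hence, the minimization in step 3 is a table lookup.

---

**Algorithm 1** One Attempt to Sort $x_1,\ldots,x_s$

1. Draw independent uniform $\nu_j\in\{0,\ldots,U-1\}$ and set $\rho_j=R^{\nu_j}$. Set $\psi\equiv1$ and $P=\{1\}$, and let the list of centers be $(1)$. Compute $S(\psi)$ and $T(\psi)$.
2. If $S(\psi)=0$, go to step 6. Otherwise, start a phase: draw a fresh uniform $t\in\{1,\ldots,U\}$, set $\eta=|S(\psi)|/Q^t$, and compute the two floors in (4). Set $\hat e_p=0$ for all current centers.
3. Choose an admissible $\phi$ that minimizes $|\hat S(\phi)|$.
4. If $|\hat S(\phi)|>2E$, let $p$ be a nearest integer to $\hat T(\phi)/\hat S(\phi)$. Add $p$ to $P$, compute $e_p$ and $\hat e_p$, and go to step 3.
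5. In the list, replace each old center by all centers in its cluster, in decreasing order of $\hat e_p$. Update both sums by (3), set $\psi\leftarrow\phi$, and go to step 2.
6. Write out the clusters in list order. Succeed if the resulting values are nonincreasing.

The attempt fails at once if $p\notin\{1,\ldots,s\}\setminus P$ in step 4, or if a number to be rounded exceeds $2mQ^U$ in magnitude. Failed attempts are repeated independently.

---

Next, we use Proposition 4 inside sample sort [20]. As in [11], a polylogarithmic branching factor saves a factor of $\log\log d$.

*Proposition 5:* Let a family of index sets, called *small*, be closed under subsets and contain all sets of width zero. Assume that smallness can be tested in time linear in the size of the set. If an ordered partition into at most $K$ small buckets exists, then some ordered partition into small buckets can be found in expected time

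$$O\Big(d+\frac{d\log K}{\log\log d}\Big).$$

The value of $K$ need not be known.

In particular, taking the small sets to be those of width zero sorts $d$ arbitrary reals in $O(d\log d/\log\log d)$ expected time.

### C. Algorithm

Fix an integer $c\ge1$ and put $D=d^c\delta$. Let $N$ be the least number of closed intervals of length $D$ that cover $a_1,\ldots,a_d$. Thus, $1\le N\le d$. Constants below may depend on $c$, but not on $\mathbf u$ or $\mathbf w$.

---

**Algorithm 2** The Proximal Step

*Route A:*

1. Find an ordered partition into buckets of width at most $D$. Use a single bucket if possible, and Proposition 5 otherwise.
2. If $\delta>0$, give index $i$ in bucket $h$ the key $(h,\lfloor(a_h^{\max}-a_i)/\delta\rfloor)$, where $a_h^{\max}$ is the largest value in that bucket. Radix sort the keys.
3. Apply group merging in the resulting order, as in Proposition 2.

*Route B:*

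1. Use Proposition 5 to find an ordered partition whose buckets have width zero or size at most $d/(q\ell^3)$.
2. Apply Proposition 3.

If the whole index set has width at most $D$, or if $q\ell^3>d$, run only Route A. Otherwise, alternate instructions of the two routes until one finishes. Restore the signs by Fact 1.

---

*Theorem 1:* For every $\mathbf u\in\mathbb R^d$ and every OWL norm with $q$ distinct weights, Algorithm 2 computes the exact solution of (1) in expected time

$$O\Big(d+\frac{d\,\log\min\{N,q\}}{\log\log d}\Big),$$

including all preprocessing. If $N=1$, it is deterministic and takes $O(d)$ time.

*Corollary 1:* Suppose that $w_1-w_d\le d^c\delta$, as is always the case for OSCAR. If $\mathbf z^*$ has $k$ distinct entries, the expected time is

$$O\Big(d+\frac{d\log k}{\log\log d}\Big).$$

This is $O(d)$, and hence optimal, when $k\le(\log d)^{O(1)}$. For OSCAR, the time is deterministically $O(d)$, for any $k$, whenever

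$$L\|\mathbf u\|_\infty\le\lambda_1+d^c\lambda_2.\tag{5}$$

Condition (5) restricts neither the precision of the entries nor the gaps between them.

*Remark 1:* Suppose that $L$, $\|\mathbf y\|$ and $1/\lambda_2$ are at most $d^{O(1)}$. Then (5) holds, with one constant $c$, at every iteration of FISTA started from zero.

To see this, note that $\lambda_2\|\boldsymbol\beta\|_\infty\le(f+r)(\boldsymbol\beta)$. Thus, a minimizer $\bar{\boldsymbol\beta}$ satisfies $\|\bar{\boldsymbol\beta}\|_\infty\le\|\mathbf y\|^2/\lambda_2$. By [7, Theorem 4.4], iterate $t$ has objective at most $\|\mathbf y\|^2+2L\|\bar{\boldsymbol\beta}\|^2/(t+1)^2$. Hence, all iterates are polynomially bounded. So are the extrapolated points $\hat{\boldsymbol\beta}$, as the momentum coefficients lie in $[0,1]$. Finally, $L\|\mathbf u\|\le L\|\hat{\boldsymbol\beta}\|+\sqrt{2L}\,\|\mathbf y\|$.

If long words are available, the superlinear cost depends on the number of groups alone. This refines what integer sorting of all $d$ inputs would give.

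*Corollary 2:* Suppose that $\delta>0$ and $w_1-w_d\le D$. On a machine whose words hold the integers $\lfloor a_i/D\rfloor$, and which computes them at unit cost, (1) can be solved in $O(d+k\sqrt{\log\log(k+4)})$ expected time.

### D. Computing the Duality Gap

The stopping criterion in [2] contains a second sort, in the evaluation of the dual norm. By [2, Proposition 6], and [4] for general weights,

$$J^*(\boldsymbol\gamma)=\max_{1\le j\le d}\frac{\sum_{i\le j}|\gamma|_{(i)}}{\sum_{i\le j}w_i}.\tag{6}$$

Here, linear time is possible with no condition on the argument.

*Proposition 6:* If $\delta>0$ and $w_1-w_d\le d^c\delta$, then $J^*(\boldsymbol\gamma)$ can be computed deterministically in $O(d)$ time for every $\boldsymbol\gamma\in\mathbb R^d$.

The gap also involves the regularizer at the current iterate. Since $\mathbf u-\boldsymbol\beta^*\in\partial J(\boldsymbol\beta^*)$ and $J$ is positively homogeneous, $J(\boldsymbol\beta^*)=(\mathbf u-\boldsymbol\beta^*)^T\boldsymbol\beta^*$. Consequently, the OSCAR duality gap at an iterate costs $O(d+n)$ beyond the products with $\mathbf X$ and $\mathbf X^T$.

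## IV. Necessity of Rounding

The next result shows that the additional operation cannot be avoided. Its proof adapts Ben-Or's argument for set equality [21].

*Proposition 7:* Let $w_1>\cdots>w_d\ge0$. Without rounding, every zero-error randomized algorithm for (1) takes $\Omega(d\log d)$ expected time on some permutation $\mathbf u$ of $\mathbf w$.

These inputs have $\boldsymbol\beta^*=\mathbf 0$, and so $k=1$. For OSCAR, they also have $N=1$, and Algorithm 2 solves them deterministically in $O(d)$ time.

## V. Conclusion

With bounded rounding, the exact proximal step of every OWL norm can be computed in $o(d\log d)$ expected time. For OSCAR, the time is linear when the input is polynomially scaled or the number of groups is polylogarithmic.

The deterministic linear-time procedures need only radix sorting and linear scans. In contrast, the gain from Algorithm 1 is asymptotic, and its tables are not useful at practical values of $d$. We make no empirical claim. It remains open whether the general bound can be achieved deterministically, and whether linear time is possible on all inputs.

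## Appendix

### A. Proof of Proposition 1

For $\mathbf z\ge\mathbf 0$, $J(\mathbf z)$ is the maximum of $\sum_iw_{\sigma(i)}z_i$ over permutations $\sigma$. Increasing one coordinate by $\epsilon$ therefore increases $J$ by an amount in $[w_d\epsilon,w_1\epsilon]$. Perturbing coordinate $i$ of $\mathbf z=\mathbf z(\mathbf v)$ upward, and downward when possible, gives

$$v_i\le z_i+w_1,\qquad\text{and}\qquad v_i\ge z_i+w_d\ \text{ if }z_i>0.\tag{7}$$

In particular, $z_i=0$ whenever $v_i\le w_d$. Both $\mathbf z(|\mathbf u|)$ and $\mathbf z(\mathbf a)$ thus vanish on $\{i:|u_i|\le w_d\}$. On vectors that vanish there, their objectives differ by a constant. By strict convexity, the two minimizers coincide. The inequalities follow from (7) with $\mathbf v=\mathbf a$, using $a_i\ge w_d$ when $z_i^*=0$. ∎

### B. Proof of Proposition 2

We first recall why adjacent violators are pooled.

*Lemma 1:* If $b_i\le b_{i+1}$ and $\mathbf z=\Pi(\mathbf b)$, then $z_i=z_{i+1}$.

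*Proof:* If $z_i>z_{i+1}$, moving a small amount from $z_i$ to $z_{i+1}$ is feasible. The derivative of $\frac12\|\mathbf z-\mathbf b\|^2$ in this direction is $-(z_i-z_{i+1})+(b_i-b_{i+1})<0$, contradicting optimality. ∎

Put $b_i=a_{\pi(i)}-w_i$. If positions $i$ and $i+1$ belong to one bucket, then $b_i-b_{i+1}\le\delta-(w_i-w_{i+1})\le0$. By Lemma 1, $\Pi(\mathbf b)$ is constant on the positions of each bucket.

For vectors $\mathbf z$ with this property, $\|\mathbf z\|^2-2\mathbf z^T\mathbf b$ depends on $\mathbf b$ only through its bucket sums. These sums are the same for all permitted listings. Hence, so is $\Pi(\mathbf b)$. One permitted listing is sorted, and for that listing the claim follows from Fact 1 and Proposition 1. ∎

### C. Proof of Proposition 3

Write $b_i=a_{(i)}-w_i$ and $B_j=\sum_{i\le j}b_i$. In $O(d)$ time, compute the positions occupied by each bucket, the bucket of each position, the sum of the values preceding each bucket, and the prefix sums of $\mathbf w$. Buckets of width zero are already sorted, and we store their internal prefix sums.

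A *query* asks for $B_j$. If the bucket at position $j$ is unsorted, we merge sort it and store its prefix sums. Each query thus costs $O(d/(q\ell^2))$. It suffices to use $O(q\ell^2)$ queries and $O(d)$ other work.

Divide the positions into the $q$ maximal *runs* of equal weight. On each run, $\mathbf b$ is nonincreasing. We process the runs from left to right.

After reaching position $j$, we represent $\mathbf h=\operatorname{iso}(b_1,\ldots,b_j)$ by an array stack of disjoint intervals, called *pools*. On a pool, $\mathbf h$ equals the mean of $\mathbf b$, which is stored. Elsewhere, it equals $\mathbf b$. An entry or prefix sum of $\mathbf h$ therefore needs $O(1)$ queries and a binary search of the stack. The first run requires no pool.

Let the next run be $j+1,\ldots,j'$. If $h_j\ge b_{j+1}$, it is appended unchanged. Otherwise, define

$$g(\theta)=\sum_{i\le j}(\theta-h_i)_+-\sum_{j<i\le j'}(b_i-\theta)_+.$$

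This function is continuous and strictly increasing, and $g(h_j)<0<g(b_{j+1})$. Let $\theta^*$ be its root, and put

$$I=\{i\le j:h_i<\theta^*\}\cup\{j<i\le j':b_i>\theta^*\}.$$

The set $I$ is an interval. In $(\mathbf h,b_{j+1},\ldots,b_{j'})$, replace the entries on $I$ by $\theta^*$. The new sequence is nonincreasing. Since $g(\theta^*)=0$, its prefix-sum graph is obtained by replacing the part over $I$ by a chord lying above it.

Every concave majorant of $B_0,\ldots,B_{j'}$ lies above the graph before this replacement, and hence above the chord. The new sequence is therefore $\operatorname{iso}(b_1,\ldots,b_{j'})$. Each old pool is inside $I$ or disjoint from it. We pop the former pools and push $I$.

To find $I$, note that $h_i<\theta^*$ exactly when $g(h_i)<0$, and $b_i>\theta^*$ exactly when $g(b_i)>0$. Two binary searches thus find its ends with $O(\ell)$ evaluations of $g$. Each evaluation needs $O(\ell)$ entries and prefix sums, again by binary search. The value $\theta^*$ is then the mean of $\mathbf b$ on $I$. Over all runs, this uses $O(q\ell^2)$ queries and $O(q\ell^3)=O(d)$ other work.

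Finally, query the first and last positions of every run and pool. A bucket that remains unsorted contains none of these positions. It lies in one run, and either lies in one pool or meets no pool. By Facts 1 and 2, each of its indices $i$ receives the positive part of the pool value in the first case. In the second case, it receives $(a_i-w)_+$, where $w$ is the weight of the run. Neither value depends on the order within the bucket. In sorted buckets all positions are known, so one scan produces $\mathbf z^*$. ∎

### D. Proof of Proposition 4

We show that an attempt always takes $O(s)$ time and succeeds with constant probability.

*Lemma 2:* After $d^{o(1)}$ preprocessing, every attempt has at most $s-1$ phases and takes $O(s)$ time.

*Proof:* At the start of a phase, $\psi$ maps onto $P$ and fixes $P$. The only admissible map is then $\psi$, and $|\hat S(\psi)|=Q^t>2E$. Each phase therefore adds a center or causes failure. An admissible map always exists, namely the identity on $P$ extended by $\psi$. If a phase ends with every index a center, then $S(\psi)=0$. Hence, there are at most $s-1$ phases and at most $s-1$ insertions.

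Steps 1 and 6 use $O(s)$ real operations. Each execution of step 2 or 4 uses $O(1)$. Since $e_p=0$ for old centers, the update in step 5 subtracts

$$\sum_{p\text{ new}}\Big(\sum_{j:\phi(j)=p}\rho_j\Big)e_p\qquad\text{and}\qquad\sum_{p\text{ new}}\Big(\sum_{j:\phi(j)=p}j\rho_j\Big)e_p.\tag{8}$$

Given the integer coefficients, this costs $O(1)$ per new center.

All remaining work acts on a discrete state. It consists of $s,t,P,\psi,\phi$, the $\nu_j$, the list of centers, a constant number of counters, and at most $m+2$ rounded integers. We have $\log Q=O(m^4\log m)$. Each rounded integer has magnitude at most $2mQ^U$, and thus has $O(m^8\log m)$ bits. The whole state has

$$O(m^9\log m)=o(\log d)$$

bits and fits in one word. In particular, every rounding is bounded.

We tabulate the following operations on states: reading or writing a field, resetting the $\hat e_p$, returning $\rho_j$ or $Q^t$, performing step 3, finding $p$ in step 4, returning the next new center and its coefficients in (8), updating $\psi$ and the list, and returning an index of the output. Each depends on the state and on $o(\log d)$ further bits. Ties are broken by a fixed rule.

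The tables have $d^{o(1)}$ entries. Each entry is computed in $m^{m+O(1)}=d^{o(1)}$ time, by enumerating maps where necessary. An attempt uses $O(s)$ lookups. ∎

Call the multipliers *isolating* if, for all $j\ne j'$ and all $i,i'$, the numbers

$$\rho_j|x_j-x_i|\qquad\text{and}\qquad\rho_{j'}|x_{j'}-x_{i'}|$$

differ by a factor of at least $R$ whenever both are nonzero. Call a phase *separated* if no distance $|x_i-x_j|$ lies in $(\eta,Q\eta]$.

*Lemma 3:* With probability at least $5/8$, the multipliers are isolating and every phase is separated.

*Proof:* Fix $j\ne j'$, $i$, $i'$ and $\nu_{j'}$, with both distances nonzero. The isolation condition fails only if $\nu_j$ lies in a certain open interval of length two. This has probability at most $2/U$. A union bound gives $2m^4/U$.

Next, condition on the history before a phase. This fixes $S(\psi)$. The $U$ possible intervals $(\eta,Q\eta]$ are disjoint, and at most $m^2$ of them contain a distance. The phase thus fails to be separated with probability at most $m^2/U$. By Lemma 2, the total failure probability is at most $(2m^4+m^3)/U\le3/8$. ∎

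For the rest of the proof, assume the event in Lemma 3. For any map $\phi$, put

$$M(\phi)=\max_j\rho_j|x_j-x_{\phi(j)}|.$$

If $M(\phi)>0$, the maximum is attained at a unique index $j^*$, and every other term is at most $M(\phi)/R$. Since $R=16m^2$, (2) gives

$$\big||S(\phi)|-M(\phi)\big|\le\frac{M(\phi)}{16},\qquad |T(\phi)-j^*S(\phi)|\le\frac{M(\phi)}{16}.\tag{9}$$

This holds for all maps simultaneously, including those chosen adaptively.

Taking $\phi=\psi$ shows that $|e_j|\le2|S(\psi)|$ and $|T(\psi)|\le2m|S(\psi)|$. Hence, no number to be rounded exceeds $2mQ^U$ in magnitude. Moreover, comparing (3) and (4), and using $\rho_j\le H$ and $1+m^2H\le E$, we obtain

$$|\hat S(\phi)-S(\phi)/\eta|\le E,\qquad|\hat T(\phi)-T(\phi)/\eta|\le E\tag{10}$$

for every admissible $\phi$. Say that $i$ and $j$ are *close* if $|x_i-x_j|\le\eta$. Indices that are not close have distance greater than $Q\eta$.

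*Lemma 4:* Let $\phi$ be the map chosen in step 3.

1) If $|\hat S(\phi)|\le2E$, every $j$ is close to $\phi(j)$.
2) Otherwise, step 4 returns an index outside $P$ that is not close to any center in its cluster.

*Proof:* If every $j$ is close to $\phi(j)$, then $|\hat S(\phi)|\le mH+E\le2E$.

Suppose instead that some $j$ is not close to $\phi(j)$. Then $\mu=M(\phi)/\eta>Q=16mE$. By (9) and (10),

$$|\hat S(\phi)|\ge\tfrac{15}{16}\mu-E\ge\tfrac78\mu>2E.\tag{11}$$

The test in step 4 therefore distinguishes the two situations, which proves the first claim. In the second situation, we also have

$$|\hat T(\phi)-j^*\hat S(\phi)|\le\tfrac1{16}\mu+(m+1)E\le\tfrac3{16}\mu.$$

Thus, $|\hat T(\phi)/\hat S(\phi)-j^*|\le3/14<1/2$, and step 4 returns $j^*$. Its residual is nonzero and $\phi$ fixes $P$, so $j^*\notin P$.

Suppose that $j^*$ were close to some $p\in P$ with $\psi(p)=\psi(j^*)$. Change $\phi(j^*)$ to $p$, obtaining an admissible map $\phi'$. In $S(\phi')/\eta$, the changed term has magnitude at most $H$. The other terms have total magnitude at most $m\mu/R\le\mu/16$. Hence,

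$$|\hat S(\phi')|\le\tfrac1{16}\mu+H+E\le\tfrac3{16}\mu.$$

Together with (11), this contradicts the minimality of $\phi$. ∎

We now show by induction that, between phases, every value in an earlier cluster exceeds every value in a later cluster. Initially, there is one cluster.

Consider the end of a phase. By Lemma 4, distinct centers in the same old cluster have values more than $Q\eta$ apart. Their integers $\hat e_p$ therefore have the same strict order as their values. Every member of a new cluster is within $\eta$ of its center. Since $Q>2$, the new clusters inside each old cluster are correctly ordered. Admissibility keeps every index inside its old cluster, so the order between old clusters is preserved.

At termination, $S(\psi)=0$. By (9), this forces $M(\psi)=0$, so all values within a cluster are equal. The output is therefore sorted.

Step 6 rejects an incorrect output even when the event in Lemma 3 fails. The expected number of attempts is at most $8/5$, and Lemma 2 completes the proof. ∎

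### E. Proof of Proposition 5

Start with the full index set, and process a set $X$ as follows. If $X$ is small, output it. Otherwise, if $|X|\le m$, sort it by Proposition 4 and output singletons.

In the remaining case, draw $m$ pivots independently and uniformly from $X$, and sort their values. Divide $X$ arbitrarily into $\lceil|X|/m\rceil$ pieces of size at most $m$. Sort each piece by Proposition 4 and merge it with the pivots. In $O(|X|)$ expected time, this distributes $X$ among the distinct pivot values and the open intervals that they determine. Process the nonempty resulting sets recursively, in decreasing order. Sets equal to a pivot value have width zero and are small.

Charge each smallness test to the parent set. The expected total time is then $O(d+\sum_{t\ge0}\mathbb E V_t)$, where $V_t\le d$ is the total size of the sets at depth $t$ that are not small.

For the analysis, fix a sorted listing consistent with the assumed partition into at most $K$ small buckets. Each set in the recursion occupies consecutive positions in this listing. If it is not small, it must cross one of the fewer than $K$ bucket boundaries.

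Fix one boundary. Let $Z_t$ be the size of the set at depth $t$ that crosses it and is not small, with $Z_t=0$ if there is none. Condition on the history, with $Z_t=s>m$. A child that is not small contains no pivot. Hence, the $i$th position on a given side of the boundary contributes to $Z_{t+1}$ only if none of the first $i$ positions on that side is drawn. The conditional expectation of $Z_{t+1}$ is therefore at most

$$2\sum_{i=1}^s(1-i/s)^m\le\frac{2s}{m+1}.$$

If $s\le m$, then $Z_{t+1}=0$. With $\alpha=2/(m+1)\le2/5$, it follows that $\mathbb EZ_t\le d\alpha^t$. Thus,

$$\sum_{t\ge0}\mathbb EV_t\le d\sum_{t\ge0}\min\{1,K\alpha^t\}\le d\Big(3+\frac{\log K}{\log(1/\alpha)}\Big).$$

Finally, $\log(1/\alpha)=\Theta(\log\log d)$, and building the tables costs $d^{o(1)}$. ∎

### F. Proof of Theorem 1

Consider Route A. Scanning the sorted values greedily gives an ordered partition into at most $N$ buckets of width at most $D$. Indeed, the first values of the greedy buckets are more than $D$ apart, so no covering interval contains two of them. This partition is needed only in the analysis. By Proposition 5, step 1 takes $O(d+d\log N/\log\log d)$ expected time.

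If $\delta>0$, the keys in step 2 lie in $\{1,\ldots,d\}\times\{0,\ldots,d^c\}$. They are sorted by $O(c)$ counting passes in base $d$. Classes of equal keys form an ordered partition with widths less than $\delta$. If $\delta=0$, the buckets from step 1 already have width zero.

In both cases, Proposition 2 and Fact 2 show that step 3 returns $\mathbf z^*$ in $O(d)$ time. When $N=1$, step 1 uses one bucket, and the route needs neither randomness nor tables.

If $q\ell^3>d$, then $\log N\le\log d\le\log q+3\log\ell$. Route A thus also meets the bound with $q$ in place of $N$.

Otherwise, put $h=\lfloor d/(q\ell^3)\rfloor\ge d/(2q\ell^3)$. Cutting a sorted listing after every $h$ positions gives at most $2q\ell^3$ buckets of the size required by Route B. By Propositions 3 and 5, that route is correct and has expected time

$$O\Big(d+\frac{d\log(2q\ell^3)}{\log\log d}\Big)=O\Big(d+\frac{d\log q}{\log\log d}\Big).$$

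Alternating the routes costs a constant times the smaller of their running times. The expectation of this minimum is at most the smaller expectation. ∎

### G. Proofs of Corollaries 1 and 2

By Proposition 1, the $k$ intervals $[z+w_d,z+w_1]$, where $z$ ranges over the distinct entries of $\mathbf z^*$, cover all the $a_i$. Their length is at most $D$, so $N\le k$. Under (5), all the $a_i$ lie in $[w_d,w_d+D]$, so $N=1$. Corollary 1 now follows from Theorem 1.

For Corollary 2, each of these $k$ intervals yields at most two values of $\lfloor a_i/D\rfloor$. Collect the indices with equal values by universal hashing, in $O(d)$ expected time. Sort the at most $2k$ distinct integers with the algorithm of [12]. This gives an ordered partition with widths less than $D$. Steps 2 and 3 of Route A finish in $O(d)$ time. ∎

### H. Proof of Proposition 6

The case $\boldsymbol\gamma=\mathbf 0$ is immediate. Otherwise, rescale so that $\|\boldsymbol\gamma\|_\infty=w_1$. Then $\tau=J^*(\boldsymbol\gamma)\ge1$.

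Write $g_i=|\gamma_i|$. Give index $i$ the key $\lfloor(g_i-w_d)/\delta\rfloor$ if $g_i\ge w_d$, and the key $-1$ otherwise. All keys are at most $d^c$. Radix sort them in decreasing order, and evaluate the ratios in (6) using prefixes of this order. This takes $O(d)$ time, and no computed ratio exceeds $\tau$.

Let $j$ attain the maximum in (6). If $j=d$, the last computed ratio equals $\tau$. If $j<d$, use the inequalities $\sum_{i\le j'}g_{(i)}\le\tau\sum_{i\le j'}w_i$ for $j'=j-1$ and $j'=j+1$, together with equality at $j'=j$. They give

$$g_{(j)}\ge\tau w_j\ge w_d,\qquad g_{(j+1)}\le\tau w_{j+1}.$$

Hence, $g_{(j)}-g_{(j+1)}\ge\delta$, and the key of $g_{(j)}$ is strictly larger than that of $g_{(j+1)}$. The first $j$ indices in the computed order are thus exactly those of the $j$ largest entries. Their ratio is $\tau$. ∎

### I. Proof of Proposition 7

We use the following theorem of Ben-Or [21]. There are absolute constants $c_1,c_2>0$ such that an algebraic computation tree deciding a subset of $\mathbb R^d$ with $C$ connected components has depth at least $c_1\log C-c_2d$.

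Let $W$ be the convex hull of the signed permutations of $\mathbf w$. Its support function is $J$, so $\boldsymbol\beta^*=\mathbf 0$ exactly when $\mathbf u\in\partial J(\mathbf 0)=W$. By strict convexity of the squared Euclidean norm, the points of $W$ with norm $\|\mathbf w\|$ are precisely the signed permutations.

Suppose that the expected time is at most $\tau$ on each of the $d!$ permutations of $\mathbf w$. By Markov's inequality and averaging, some fixed random string makes the algorithm halt within $2\tau$ steps on at least $d!/2$ of them. Fix that string. Accept an input $\mathbf u$ if the algorithm halts within $2\tau$ steps, its output is zero, and $\|\mathbf u\|^2=\|\mathbf w\|^2$.

Without rounding, the contents of the integer registers are determined by the outcomes of earlier comparisons. This procedure is therefore an algebraic computation tree of depth $O(\tau+d)$. Since the algorithm never errs, it accepts only signed permutations of $\mathbf w$. The accepted set is finite and has at least $d!/2$ points. Ben-Or's theorem gives $\tau=\Omega(d\log d)$. ∎

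## References

[1] H. D. Bondell and B. J. Reich, "Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR," *Biometrics*, vol. 64, no. 1, pp. 115–123, 2008.

[2] L. W. Zhong and J. T. Kwok, "Efficient sparse modeling with automatic feature grouping," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, no. 9, pp. 1436–1447, 2012.

[3] M. Bogdan, E. van den Berg, W. Su, and E. Candès, "Statistical estimation and testing via the sorted L1 norm," arXiv:1310.1969, 2013.

[4] X. Zeng and M. A. T. Figueiredo, "The ordered weighted $\ell_1$ norm: Atomic formulation, projections, and algorithms," arXiv:1409.4271, 2014.

[5] M. Blondel, O. Teboul, Q. Berthet, and J. Djolonga, "Fast differentiable sorting and ranking," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[6] C. H. Lim and S. J. Wright, "Efficient Bregman projections onto the permutahedron and related polytopes," in *Proc. 19th Int. Conf. Artif. Intell. Statist.*, 2016, pp. 1205–1213.

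[7] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[8] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference Under Order Restrictions*. New York: Wiley, 1972.

[9] J. Erickson, I. van der Hoog, and T. Miltzow, "Smoothing the gap between NP and ER," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2020; arXiv:1912.02278.

[10] T. Gonzalez, "Algorithms on sets and related problems," Tech. Rep., Univ. Oklahoma, 1975.

[11] M. L. Fredman and D. E. Willard, "Surpassing the information theoretic bound with fusion trees," *J. Comput. Syst. Sci.*, vol. 47, no. 3, pp. 424–436, 1993.

[12] Y. Han and M. Thorup, "Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2002, pp. 135–144.

[13] Y. Han, "Sorting real numbers in $O(n\sqrt{\log n})$ time and linear space," arXiv:1801.00776, 2018.

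[14] M. A. T. Figueiredo and R. D. Nowak, "Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization," arXiv:1409.4005, 2014.

[15] R. M. Karp, R. Motwani, and P. Raghavan, "Deferred data structuring," *SIAM J. Comput.*, vol. 17, no. 5, pp. 883–902, 1988.

[16] G. Cormode and D. Firmani, "A unifying framework for $\ell_0$-sampling algorithms," *Distrib. Parallel Databases*, vol. 32, no. 3, pp. 315–335, 2014.

[17] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2011, pp. 363–372.

[18] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, no. 1, pp. 49–65, 1987.

[19] N. Fischer, A. Polak, and J. Schmidt, "3SUM is really hard: A real-to-integer reduction," arXiv:2610.10153, 2026.

[20] W. D. Frazer and A. C. McKellar, "Samplesort: A sampling approach to minimal storage tree sorting," *J. ACM*, vol. 17, no. 3, pp. 496–507, 1970.

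[21] M. Ben-Or, "Lower bounds for algebraic computation trees," in *Proc. 15th ACM Symp. Theory Comput.*, 1983, pp. 80–86.
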